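\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Cost of Charging Rate Limits in Deadline Differentiated Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the forward market of Bitar and Xu, a supplier with no forecast uses as much renewable energy as one that knows the future. Their model lets a load absorb energy at any rate. We determine how much of this guarantee survives when chargers have a common rate limit, with all demand still declared at the outset. We construct markets in which renewable supply could serve all demand, yet every causal scheduler buys nearly a $1/e$ fraction of it from firm supply in expectation, even if it knows the supply distribution. If the menu has at most $M$ deadlines and charging times differ by a factor of at most $L$, the best guaranteed fraction of the clairvoyant saving is $1-1/e+\Theta(1/\log 2K)$, where $K=\min\{M,1+\lfloor\log_2L\rfloor\}$. An explicit distribution-free policy attains this order. To avoid firm supply whenever a clairvoyant can, the renewable plant must be oversized by a factor of exactly $M$ in the worst case. Finally, a priority lottery always secures $1-1/e$ of the clairvoyant saving. Its marginal cost prices are incentive compatible for infinitesimal consumers who buy one contract each, under the assumptions of Bitar and Xu on utilities and supply.
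\end{abstract}

\section{Introduction}

An electric vehicle that is parked for longer than it needs to charge can wait for the sun or the wind. A supplier that knows when each vehicle leaves can turn this slack into lower purchases of conventional power. Two difficulties stand in the way. Departure times are private, and renewable output must be allocated before its future course is known.

\subsection{The Current Theory of Deadline Differentiation}

Bitar and Xu \cite{BX} resolve both difficulties with one mechanism. Consumers buy energy in a forward market, at prices that fall with the delivery deadline. The supplier hands out renewable energy in earliest-deadline-first (EDF) order and covers shortfalls with firm energy at a fixed price. The mechanism has three notable properties. Its scheduler needs no model of the supply. Its marginal cost prices make truthful reporting a dominant strategy, under a condition on utilities. And it spends no more than a clairvoyant supplier would.

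These results are derived for loads that can take their whole demand in a single period. A real charger has a maximum rate. It is known that a rate limit can prevent a causal scheduler from matching the clairvoyant \cite{Sub}. We ask how large the gap can be, and whether the other two properties can be kept.

\subsection{Deadline Differentiation with Rate Limits}

\begin{example}[Two groups of vehicles]\label{ex}
Every charger delivers at most one unit per period. One group of vehicles needs one unit by period 3, and another needs two units by period 5. Each group has mass one. Renewable supply is equally likely to be
\[
(1,0,0,2,2)\qquad\text{or}\qquad(1,2,0,0,0).
\]
On the first path, all demand is met if the initial unit goes to the group with the earlier deadline. On the second, all demand is met if it goes to the group with the longer charge. The paths agree in period 1. A causal supplier therefore buys at least half a unit of firm energy on average, or one sixth of demand. $\hfill\Box$
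\end{example}

The example shows two ways in which future energy can be out of a load's reach. It can come too late, or it can come too fast. Our lower bound compounds these two effects over many time scales, and our matching policy hedges against both.

\medskip
\noindent\textbf{Market Operation.} We keep the timing of \cite{BX}. The supplier first commits to a scheduling policy and a pricing scheme. Consumers then choose contracts. Prices are computed from the aggregate demand, and energy is delivered as supply is revealed. No load arrives later, so supply is the only source of uncertainty.

\subsection{Summary of Main Results}

We measure a policy by the firm energy that it saves, as a fraction of the clairvoyant's saving. Sections \ref{sec:demand} and \ref{sec:supply} give the model.

\begin{itemize}\setlength{\itemsep}{.05in}
\item No causal policy can guarantee a fraction above $1-1/e$ across all markets (Theorem \ref{thm:hard}). This holds even if the supply distribution is known and the clairvoyant needs no firm energy at all.

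\item A distribution-free policy exceeds $1-1/e$ by the largest possible order of magnitude (Theorem \ref{thm:level} and Corollary \ref{cor}). The worst-case excess is $\Theta(1/\log M)$ over menus with $M$ deadlines. It is $\Theta(1/\log\log L)$ over menus whose charging times differ by a factor of at most $L$.

\item To run on renewable energy alone whenever a clairvoyant can, a causal supplier needs a plant exactly $M$ times larger in the worst case (Theorem \ref{thm:over}). A horizon of $2M+1$ periods is enough to force this.

\item A distribution-free lottery attains $1-1/e$ on every supply path. Under Assumptions \ref{a:util} and \ref{a:dist}, its marginal cost prices are incentive compatible when each consumer buys one contract (Theorem \ref{thm:ic}).
\end{itemize}

Thus the first two properties of the mechanism in \cite{BX} can be kept under rate limits. The constant in the third falls from $1$ to $1-1/e$, and giving up the first two would not raise it. Proofs are collected in the appendices.

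\subsection{Related Work}

For rate-limited loads with a common deadline, Nayyar et al.\ \cite{Nay} show that a causal least-laxity rule matches the clairvoyant. With several deadlines no causal rule does so in general \cite{Sub}. Related impossibility results and trade-offs appear in \cite{DM,Mad,Win}, and Chen et al.\ \cite{Chen} study resource augmentation for vehicles that arrive online. To our knowledge, the worst-case loss caused by uncertain supply alone has not been determined before.

The constant $1-1/e$ comes from online bipartite matching \cite{KVV}, and we borrow several ideas from that subject. Our lottery is a continuum form of the Ranking algorithm of \cite{KVV}. Its efficiency bound is a routine adaptation, and what we add is the incentive property of its prices. Our other policy builds on the Balance algorithm \cite{KP} and its analysis by slabs \cite{MSVV}. The expression $1-(1-1/D)^D$, which occurs in both of our bounds, is the optimal ratio for matching in $D$ batches \cite{FN}.

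The closest precedent for our lower bound is the work of Feng, Tang, Wang, and Wu \cite{FTWW}. Using nested intervals on $k!$ vertices, they show that the barrier $1-1/e$ persists when each arriving vertex is adjacent to an interval. We also use nested intervals. Here, however, nature chooses only one number per period, and every load still present may draw on it. We show that deadlines and rate limits can nonetheless encode intervals, and we cut the intervals at random to obtain the sharp rate. The matching policy needs a separate argument, since a general menu is ordered in two dimensions and has no interval structure.

\section{Model of Demand}\label{sec:demand}

Periods are indexed by $t=1,\dots,N$. There is a continuum of consumers, each of whom can receive at most one unit of energy per period. The supplier offers a finite menu of contracts. Contract $i$ guarantees $q_i$ units by the end of period $d_i$, where $0<q_i\le d_i\le N$. Thus $q_i$ is also the charging time at full rate.

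Each consumer buys one contract, which governs her charger. (In \cite{BX} she may combine several deadlines.) The buyers of contract $i$ form \emph{class} $i$, of mass $x_i\ge0$, and $\bx=(x_i)$ is the aggregate demand. Class $i$ is \emph{active} in periods $t\le d_i$. We write $M$ for the number of distinct deadlines on the menu, call $L=\max_iq_i/\min_iq_i$ its \emph{spread}, and put
\begin{equation}\label{eq:K}
K=\min\{M,\ 1+\lfloor\log_2L\rfloor\}.
\end{equation}

A consumer's type is a triple $(d,R,q)$, where $(d,q)$ is on the menu. Her utility is $U(w)$ if she has received $w$ units by period $d$. Let $c_0>0$ be the price of firm energy. The following conditions are those used for incentive compatibility in \cite{BX}. We need them only in Section \ref{sec:ic}.

\begin{assumption}\label{a:util}
Every type satisfies $R\ge c_0$, $U(q)=Rq$, and $U(w)\le R\min\{w,q\}$ for all $w\ge0$.
\end{assumption}

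A consumer's payoff is her expected utility less her payment. Her own choice does not affect $\bx$.

\begin{definition}[Incentive compatibility]
A mechanism is \emph{incentive compatible} if, for every $\bx$, the contract $(d,q)$ maximizes the payoff of each consumer of type $(d,R,q)$.
\end{definition}

\section{Model of Supply}\label{sec:supply}

The renewable supply is a random vector $\bs=(s_1,\dots,s_N)\ge0$. It is free and cannot be stored. Firm energy is available in any amount. As in \cite{BX}, supply may be correlated across time, and we use one regularity condition.

\begin{assumption}\label{a:dist}
The law of $\bs$ has a density and compact support.
\end{assumption}

\subsection{Feasible Scheduling Policies}

Let $y_{i,t}$ be the renewable energy given to a consumer of class $i$ in period $t$, and let $Y_{i,t}=\sum_{\tau\le t}y_{i,\tau}$. An allocation is feasible if
\begin{equation}\label{eq:feas}
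0\le y_{i,t}\le\mathbf 1_{\{t\le d_i\}},\quad Y_{i,N}\le q_i,\quad \sum_ix_iy_{i,t}\le s_t .
\end{equation}
A \emph{causal policy} $\sigma$ chooses a feasible allocation in which $y_{i,t}$ depends on the supply path only through $s_1,\dots,s_t$. It may depend on the menu, on $\bx$, and on the law of $\bs$. It is \emph{distribution-free} if it does not use that law. We also allow policies that randomize or treat members of a class differently. Averaging such a policy preserves \eqref{eq:feas}, causality, and expected cost, so this freedom does not affect our lower bounds.

Firm energy is added as late as possible. The total delivered to the consumer by period $t\le d_i$ is
\begin{equation}\label{eq:top}
W_{i,t}=\max\{Y_{i,t},\ q_i-(d_i-t)\}.
\end{equation}
The two terms have increments $y_{i,t}$ and $1$, so the increment of $W_{i,t}$ lies between these numbers. Also $W_{i,0}=0$ and $W_{i,d_i}=q_i$. Hence \eqref{eq:top} fulfills every contract causally and within the rate limit. The expected cost is
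\[
Q(\bx,\sigma)=c_0\Big(\sum_ix_iq_i-\E\,G^\sigma(\bx,\bs)\Big),
\]
where $G^\sigma(\bx,\bs)=\sum_ix_iY_{i,N}$ is the \emph{saving} of firm energy.

\subsection{The Clairvoyant Benchmark}

Let $G^*(\bx,\bs)$ be the largest saving of any allocation satisfying \eqref{eq:feas}. For any set $T$ of periods, bounding separately the energy used outside and inside $T$ gives
\begin{equation}\label{eq:cut}
G^*\le\sum_{t\notin T}s_t+\sum_ix_i\min\{q_i,\,|T\cap[1,d_i]|\}.
\end{equation}

\begin{definition}[Worst-case efficiency]
Let $\rho(M,L)$ be the infimum of
\[
\sup_{\sigma\text{ causal}}\ \E\,G^\sigma(\bx,\bs)\,\big/\,\E\,G^*(\bx,\bs)
\]
over all horizons, all menus with at most $M$ deadlines and spread at most $L$, all $\bx\ne0$, and all supply laws satisfying Assumption \ref{a:dist}.
\end{definition}

Without the rate limit, EDF would make this quantity equal to one.

\section{Limits of Causal Scheduling}

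\subsection{A Lower Bound on Firm Supply}

\begin{theorem}[Unavoidable loss]\label{thm:hard}
Let $K\ge1$ and $D\ge2$ be integers. There are a menu with $K$ deadlines and spread $2^{K-1}$, a demand $\bx$ with $\sum_ix_iq_i=K$, and a supply law satisfying Assumption \ref{a:dist}, such that $G^*=K$ almost surely and every causal policy has
\[
\frac{\E\,G^\sigma}{K}\le1-\Big(1-\frac1D\Big)^D+\frac{3\cdot2^D}{K}.
\]
\end{theorem}

In the construction, classes with later deadlines have longer charging times. A burst of supply is useless to the classes that have left, and nearly useless to those whose charging time far exceeds its length. Its timing and length therefore select an interval of classes. Most classes in that interval will be covered again by later bursts, but the supplier cannot tell which will not.

\begin{remark}[Faster chargers]\label{rem:fast}
Suppose that the causal supplier may charge at rate $v\ge1$, while the clairvoyant is still held to rate one. The same proof gives the bound with $2v+1$ in place of $3$. No fixed improvement in chargers therefore raises the limiting value $1-1/e$.
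\end{remark}

\subsection{A Matching Scheduling Policy}

With $D$ of order $\log K$, the bound of Theorem \ref{thm:hard} approaches $1-1/e$ at rate $1/\log K$. We now show that no construction converges faster.

Fix an integer $D$, and ignore classes of zero mass. The \emph{level} of class $i$ after period $t$ is $h_{i,t}=DY_{i,t}/q_i\in[0,D]$. To \emph{raise class $i$ toward $j$} in period $t$ is to bring it to level $\Phi(h_{i,t-1},j,q_i)$, where
\[
\Phi(h,j,q)=\max\{h,\ \min\{j,\ h+D/q\}\}.
\]

\begin{definition}[Two-ended leveling]\label{def:level}
In period $t$, proceed in two steps.
\begin{enumerate}
\item Let $j_t$ be the largest integer in $\{0,\dots,D\}$ such that $s_t$ suffices to raise all active classes toward $j_t$. Raise them. If $j_t=D$, stop.
\item Let $r_t$ be the remaining supply. The \emph{headroom} of an active class $i$ is the further energy that would bring it to level $\Phi(h_{i,t-1},j_t+1,q_i)$. In a first pass, use $r_t/2$ to fill headroom in order of increasing $d_i$. In a second pass, use $r_t/2$ to fill the remaining headroom in order of decreasing $q_i$. Break ties in any fixed way.
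\end{enumerate}
\end{definition}

By the choice of $j_t$, total headroom exceeds $r_t$, so the second step uses all remaining supply. The policy is deterministic and distribution-free. Its two passes correspond to the two paths of Example \ref{ex}.

\begin{theorem}[Matching guarantee]\label{thm:level}
Given a menu, define $K$ by \eqref{eq:K} and put
\begin{equation}\label{eq:par}
m=150,\quad \ell=1+\lfloor\log_2(mK)\rfloor,\quad D=m^2\ell .
\end{equation}
For every $\bx$ and every supply path $\bs$, two-ended leveling satisfies
\[
G^\sigma(\bx,\bs)\ge\Big(1-\frac1e+\frac1{16D}\Big)G^*(\bx,\bs).
\]
\end{theorem}

The proof shows that leveling would attain $1-(1-1/D)^D$ if the second step never passed over a class that later fails to complete the current level. When this does happen, the classes served by the two passes lie on opposite sides of the neglected class. A halving argument shows that such events involve only a small share of the energy once $D$ is a large multiple of $\log K$.

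\begin{corollary}\label{cor}
There are absolute constants $c,C>0$ such that, for all $M,L\ge1$ and with $K$ as in \eqref{eq:K},
\[
\frac{c}{\log_2 2K}\ \le\ \rho(M,L)-\Big(1-\frac1e\Big)\ \le\ \frac{C}{\log_2 2K}.
\]
\end{corollary}

The corollary identifies an order of growth. Our constants are far apart, and it does not give useful numerical values for small menus.

\subsection{Oversizing the Renewable Supply}

Rate limits also have a sharp cost in small markets. Call a factor $\beta$ \emph{sufficient} for a menu if, for every $\bx$, some causal policy buys no firm energy on the path $\beta\bs$ whenever the clairvoyant buys none on $\bs$. Without rate limits, EDF shows that $\beta=1$ is sufficient.

\begin{theorem}[Oversizing]\label{thm:over}
The factor $M$ is sufficient for every menu with $M$ deadlines. For each $M$, there is such a menu, with horizon $2M+1$ and spread $M$, for which no smaller factor is sufficient.
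\end{theorem}

In the worst case, then, the supplier can do no better than to build a separate plant for each deadline.

\section{Incentive Compatibility and Efficiency}\label{sec:ic}

We now return to pricing. Charging consumers for the cost that they impose need not induce truthful reports when the allocation is suboptimal \cite{NR}. The following policy avoids this difficulty.

\begin{definition}[Priority lottery]
After contracts are chosen, each consumer draws a ticket $u$ uniformly from $[0,1]$, independently of the supply. We take tickets to be uniformly distributed within each class. In period $t$, every active consumer with $u\le\lambda_t$ receives renewable energy
\[
y_{i,t}(u)=\min\{1,\ q_i-Y_{i,t-1}(u)\},
\]
and the others receive none. The threshold $\lambda_t$ is the largest number in $[0,1]$ for which the total is at most $s_t$. Firm energy is added by \eqref{eq:top}.
\end{definition}

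Denote this policy by $\sigma^\circ$. Following \cite{BX}, we price each contract at its marginal cost,
\begin{equation}\label{eq:price}
\zeta_i(\bx)=\lim_{\varepsilon\downarrow0}\frac{Q(\bx+\varepsilon\mathbf e_i,\sigma^\circ)-Q(\bx,\sigma^\circ)}{\varepsilon},
\end{equation}
where $\mathbf e_i$ is the $i$th unit vector. This is the payment for the whole contract, and it is the same for all of its buyers.

\begin{theorem}[Incentive compatibility]\label{thm:ic}
The priority lottery has the following properties.
\begin{enumerate}
\item[(a)] $G^{\sigma^\circ}(\bx,\bs)\ge(1-1/e)\,G^*(\bx,\bs)$ for all $\bx$ and $\bs$.
\item[(b)] Under Assumption \ref{a:dist}, the price \eqref{eq:price} exists for all $\bx\ge0$ and lies in $[0,c_0q_i]$. For a fixed quantity, it is nonincreasing in the deadline.
\item[(c)] Under Assumptions \ref{a:util} and \ref{a:dist}, the mechanism $(\sigma^\circ,\zeta)$ is incentive compatible, and truthful consumers have nonnegative payoff.
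\end{enumerate}
\end{theorem}

Part (c) covers joint misreports of the deadline and the quantity. By Theorem \ref{thm:hard}, no mechanism has a better constant than that of part (a) across all menus. As in \cite{BX}, the schedule is distribution-free, while the prices depend on the supply law. Unlike EDF in \cite{BX}, the lottery need not minimize expected cost for a given law, so we do not claim that it yields a competitive equilibrium.

\section{Conclusion}

With rate-limited chargers, knowing every deadline no longer makes a forecast unnecessary. The worst-case share of the clairvoyant saving falls to $1-1/e$, at a rate governed by the number of deadlines and the spread of charging times. A lottery with marginal cost prices secures the limiting share and keeps consumers truthful.

Three questions remain open. We do not know the exact value of $\rho(M,L)$ for small menus with several deadlines. We do not know whether the excess in Corollary \ref{cor} can be attained by a distribution-free policy with incentive compatible marginal cost prices. Finally, our hard supply laws are strongly correlated over time, and independent supply may admit a better constant.

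\appendices

\section{Proof of Theorem \ref{thm:hard}}

\emph{Demand.} For $i=1,\dots,K$, let
\[
q_i=2^{i-1},\qquad x_i=1/q_i,\qquad d_i=i(D+1)2^{K-1}.
\]
Each class demands one unit in total. Put $d_0=0$ and $N=d_K$. Divide the periods in $(d_{a-1},d_a]$ into consecutive \emph{slots} $(a,1),\dots,(a,D+1)$ of $2^{K-1}$ periods each. Slots occur in lexicographic order.

\emph{Random intervals.} We generate intervals of classes in $D+1$ rounds. In round 1, only $[1,K]$ is \emph{live}. Let $J$ be live in round $j\le D$, and put $n_{j,J}=\lfloor|J|/D\rfloor$. Regard $J$ as a cycle, choose a uniformly random starting point, and \emph{retire} $n_{j,J}$ consecutive classes from that point. The rest of $J$ consists of at most two maximal intervals in the usual order, and these are live in round $j+1$. In round $D+1$, all remaining classes retire, and we put $n_{D+1,J}=|J|$. Call these classes \emph{finalists}.

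Round $j$ has at most $2^{j-1}$ live intervals, and they are disjoint. In each round $j\le D$, a remaining class retires with conditional probability at most $1/D$. Put $\gamma=1-1/D$, and let $n_j=\sum_Jn_{j,J}$. Then $\sum_{j=1}^{D+1}n_j=K$, and
\begin{equation}\label{eq:nj}
\E\,n_j\ge K\gamma^{j-1}/D-2^{j-1}\qquad(j\le D).
\end{equation}

\emph{Supply.} For each interval $J=[a,b]$ that is live in round $j$, create a \emph{burst}: a supply of $n_{j,J}/q_b$ in each of the first $q_b$ periods of slot $(a,j)$. Different bursts occupy different slots. Let $\bar\bs$ be the resulting path, which is zero elsewhere. Obtain $\bs$ by adding independent noise, uniform on $[0,1/N]$, in every period. Assumption \ref{a:dist} then holds.

\emph{The clairvoyant.} Let class $i$ retire from $J=[a,b]$ in round $j$. Charge it at rate $q_i/q_b\le1$ throughout the burst of $(j,J)$. This completes its demand by period $d_a\le d_i$ and uses $1/q_b$ per period. The burst suffices for all $n_{j,J}$ retiring classes. Hence $G^*=K$.

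\emph{A causal policy.} Multiply the policy's allocations in period $t$ by $\bar s_t/s_t$. They now use only burst energy, and the saving falls by at most the total noise, which is at most one.

Consider the burst of $(j,J)$, with $J=[a,b]$. Classes $i<a$ are no longer active. A class $i>b$ receives at most $x_iq_b=2^{b-i}$. So less than one unit goes to classes outside $J$. There are at most $2^{D+1}-1$ bursts in all.

Next fix $j\le D$ and an interval $J=[a,b]$. Generate the process from independent starting points, one for every possible pair of a round and an interval. Let $\mathcal U$ be the family of those attached to pairs $(j',J')$ with $j'\ge j$ and $J'\subseteq J$. Condition on the noise and on all starting points outside $\mathcal U$. These determine whether $J$ is live in round $j$. Suppose that it is.

The family $\mathcal U$ then affects only bursts in slots $(a',j')$ with $a'\ge a$ and $j'>j$. All of these come after slot $(a,j)$. By causality, the allocation of the burst of $(j,J)$ is fixed by the conditioning. Each class in $J$ still becomes a finalist with conditional probability at least $\gamma^{D-j+1}$. The expected energy that this burst gives to non-finalists in $J$ is therefore at most $(1-\gamma^{D-j+1})n_{j,J}$.

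The intervals of round $D+1$ contain only finalists, and finalists receive at most $n_{D+1}$ in total. Adding these contributions and using \eqref{eq:nj},
\begin{align*}
\E\,G^\sigma&\le2^{D+1}+\E\,n_{D+1}+\sum_{j=1}^D(1-\gamma^{D-j+1})\,\E\,n_j\\
&=2^{D+1}+K-\sum_{j=1}^D\gamma^{D-j+1}\,\E\,n_j\\
&\le K(1-\gamma^D)+3\cdot2^D .
\end{align*}

The causal policy's rate limit was used only to bound the energy that leaves $J$. At rate $v$ this is less than $v$ per burst, which gives Remark \ref{rem:fast}. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:level}}

Fix $\bx$ and $\bs$, and let $f_i=h_{i,d_i}$ be the final level of class $i$. For $k=0,\dots,D-1$, \emph{slab} $k$ is the range of levels $[k,k+1]$. The energy that class $i$ receives in slab $k$ is
\begin{equation}\label{eq:slab}
\frac{x_iq_i}{D}\min\{1,(f_i-k)^+\}.
\end{equation}
Let $A_k$ be the sum of \eqref{eq:slab} over classes, and let $S_k=A_0+\dots+A_{k-1}$. Thus $S_D=G^\sigma$.

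Suppose that class $i$ has positive headroom in a period with $j_t=k$. Then $h_{i,t-1}<k+1$ and $h_{i,t-1}+D/q_i>k$. Its level therefore lies in $[k,k+1]$ throughout the second step. In particular, all of $r_t$ goes into slab $k$.

Call period $t$ \emph{regretted} if $j_t<D$ and some active class $g$ both ends the period with unused headroom and has $f_g<j_t+1$. We call $g$ a \emph{witness}. Let $B_k$ be the sum of $r_t$ over regretted periods with $j_t=k$. Then $B_k\le A_k$.

\begin{lemma}\label{lem:cut}
For $0\le k<D$, we have $G^*\le S_k+DA_k+B_k$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:cut} to the set $T$ consisting of the periods with $j_t>k$ and the unregretted periods with $j_t=k$.

In periods outside $T$, the policy uses all supply. An amount $B_k$ goes into slab $k$, and the rest goes into lower slabs.

If $f_i\ge k+1$, then $x_iq_i$ is $D$ times the energy of class $i$ in slab $k$.

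Now let $f_i<k+1$, and take $t\in T$ with $t\le d_i$. By the definition of $T$, we have $h_{i,t}\ge\Phi(h_{i,t-1},k+1,q_i)$. Since $h_{i,t}<k+1$, this forces $y_{i,t}=1$. Hence $x_i|T\cap[1,d_i]|$ is the energy that class $i$ receives during $T$. It is at most the energy of class $i$ in slab $k$, plus the energy that it receives in lower slabs during $T$.

In the sum of these bounds, each unit delivered below slab $k$ is counted at most once. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:pairs}
Let $n=(6m+5)\ell$. Then $\sum_kB_k\le2S_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: reference levels.} For $q>0$, define $H_0(q)=0$ and $H_t(q)=\Phi(H_{t-1}(q),j_t,q)$. The map $\Phi$ is nondecreasing in $h$ and $j$, and nonincreasing in $q$. So $H_t(q)\in[0,D]$ is nondecreasing in $t$ and nonincreasing in $q$.

The level of an active class satisfies
\[
\Phi(h_{i,t-1},j_t,q_i)\le h_{i,t}\le\Phi(h_{i,t-1},j_t+1,q_i).
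\]
Since $\Phi(h+1,j+1,q)=\Phi(h,j,q)+1$, induction gives
\begin{equation}\label{eq:ref}
H_t(q_i)\le h_{i,t}\le H_t(q_i)+1\qquad(t\le d_i).
\end{equation}

\emph{Step 2: links.} A \emph{link} is a triple $(t,a,b)$ such that period $t$ is regretted, class $a$ receives energy $\alpha>0$ in its first pass, and class $b$ receives energy $\beta>0$ in its second pass. The link has \emph{level} $j_t$ and \emph{weight} $2\alpha\beta/r_t$. Summing weights over $b$ gives $\alpha$, and summing over $a$ gives $\beta$. The total weight of all links is $\frac12\sum_kB_k$.

Let $(t,a,b)$ have level $k$, and let $g$ be a witness for period $t$. Neither pass exhausted the headroom of $g$, so $d_a\le d_g$ and $q_b\ge q_g$. Hence
\[
H_{d_a}(q_b)\le H_{d_g}(q_g)\le f_g<k+1 .
\]
Also, $a$, $b$, and $g$ all end period $t$ at levels in $[k,k+1]$. With \eqref{eq:ref}, we obtain
\begin{equation}\label{eq:link}
\begin{gathered}
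H_t(q_a)\le k+1,\qquad H_t(q_b)\ge k-1,\\
H_{d_a}(q_b)<k+1 .
\end{gathered}
\end{equation}
Call the link \emph{durable} if $f_a\ge k+m\ell+2$. In that case
\begin{equation}\label{eq:dur}
H_{d_a}(q_a)\ge k+m\ell+1,
\end{equation}
and comparison with \eqref{eq:link} shows that $q_a<q_b$.

\emph{Step 3: lengths.} We construct a nondecreasing function $p$ such that every durable link satisfies
\begin{equation}\label{eq:len}
1\le p(q_b)-p(q_a)\le mK .
\end{equation}

If $K=M$, let $p(q)=-\frac1{m\ell}\sum_dH_d(q)$, where $d$ ranges over the $M$ deadlines. Each deadline contributes between $0$ and $D/(m\ell)=m$ to the difference in \eqref{eq:len}. By \eqref{eq:link} and \eqref{eq:dur}, the deadline $d_a$ contributes more than one.

Otherwise $K=1+\lfloor\log_2L\rfloor$, and we let $p(q)=\log_2q$. The upper bound is clear. For the lower bound, let $\nu$ count the periods $\tau\in(t,d_a]$ with $j_\tau>k$. Only in these periods can class $a$ gain energy above level $k+1$. So $\nu D/q_a\ge f_a-k-1\ge2$. The witness $g$ is active in these periods and never reaches level $k+1$, so it is charged at full rate in each of them. It starts from level at least $k$, which gives $\nu D/q_g<1$. Thus $q_b\ge q_g>2q_a$.

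The \emph{length} of a durable link is $p(q_b)-p(q_a)$. Its \emph{rank} is the integer part of the binary logarithm of its length. By \eqref{eq:len}, ranks lie in $\{0,\dots,\ell-1\}$.

\emph{Step 4: two facts about ranks.} Let $(t,a,b)$ and $(t',a',b)$ be durable links with the same class $b$, of levels $k$ and $k'\ge k+2$. By \eqref{eq:link},
\[
H_{t'}(q_b)\ge k+1>H_{d_a}(q_b),
\]
so $t'>d_a$.

\emph{Fact A. If $k'<k+m\ell$, the rank of $(t',a',b)$ is at most that of $(t,a,b)$.} Indeed, \eqref{eq:link} and \eqref{eq:dur} give
\[
H_{t'}(q_{a'})\le k'+1<H_{d_a}(q_a)\le H_{t'}(q_a).
\]
Hence $q_{a'}>q_a$.

\emph{Fact B. If $(t'',a,b'')$ is a durable link of level $k''\ge k'+3$, then the three links do not all have the same rank.} Indeed, $t''\le d_a<t'$, so
\[
H_{t'}(q_{b''})\ge k''-1>k'+1\ge H_{t'}(q_{a'}).
\]
Hence $q_{b''}<q_{a'}$. The length of $(t,a,b)$ is then at least the sum of the other two lengths, which rules out equal ranks.

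\emph{Step 5: charging.} We charge each link $(t,a,b)$, of level $k$, either to $(a,k)$ or to $(b,k)$. For each rule we count the levels at which a fixed class can be charged.

(i) If the link is not durable, charge $(a,k)$. Here $f_a-m\ell-2<k\le f_a$, which allows at most $m\ell+2$ levels.

(ii) Suppose that the link is durable, and that some durable link $(t',a',b)$ of the same rank has level in $[k+2,k+m]$. Charge $(a,k)$. By Fact B, every durable link of that rank with first class $a$ has level at most $k+m+2$. So $k$ is within $m+2$ of the highest level of such a link. This allows $m+3$ levels per rank, and $(m+3)\ell$ in all.

(iii) In every other case, charge $(b,k)$. Fix $b$, and select one link for each level at which this rule charges $b$. Split the $D$ levels into $m$ blocks of $m\ell$ consecutive levels, and split each block by parity. Within one of these $2m$ groups, list the selected links by increasing level. By Fact A, their ranks are nonincreasing, so the rank drops at most $\ell-1$ times. Consecutive links of equal rank are more than $m$ levels apart, since rule (ii) did not apply to the lower one. This also happens at most $\ell-1$ times. Each group thus has fewer than $2\ell$ charged levels, for at most $4m\ell$ in all.

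Each class is therefore charged at no more than $(6m+3)\ell+2\le n$ levels. By Step 2, the weight charged to $(i,k)$ is at most the energy that class $i$ receives from the two passes in periods with $j_t=k$. This is at most \eqref{eq:slab}. Since \eqref{eq:slab} is nonincreasing in $k$, the total charge to class $i$ is at most its energy in the lowest $n$ slabs. Summing over classes gives $\frac12\sum_kB_k\le S_n$.
\end{proof}

We now prove the theorem. Put $\Delta_k=G^*-S_k$, $\gamma=1-1/D$, and $\delta=D/(D+1)$. Lemma \ref{lem:cut} and the bound $B_k\le A_k$ give
\[
\Delta_{k+1}\le\gamma\Delta_k+B_k/D,\qquad \Delta_{k+1}\le\delta\Delta_k .
\]
The second inequality yields $S_n\ge(1-\delta^n)G^*$. Applying the first for $n\le k<D$, and then Lemma \ref{lem:pairs},
\[
\Delta_D\le\gamma^{D-n}(G^*-S_n)+2S_n/D .
\]
The right side decreases in $S_n$, because $\gamma^{D-n}\ge1/4>2/D$. Therefore
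\begin{align*}
\Delta_D&\le\big[\gamma^{D-n}\delta^n+2(1-\delta^n)/D\big]G^*\\
&\le\big[\gamma^D+3n/D^2\big]G^*,
\end{align*}
where we used $\delta^n-\gamma^n\le n/D^2$ and $1-\delta^n\le n/D$. Comparing the power series of the logarithms shows that $\gamma^D\le e^{-1}(1-\frac1{2D})$. Finally, $3n/D=2715/22500<0.121$ and $1/(2e)>0.1839$. Their difference exceeds $1/16$, so $\Delta_D\le(\frac1e-\frac1{16D})G^*$. $\hfill\blacksquare$

\section{Proof of Corollary \ref{cor}}

Write $z=\log_22K$. For any menu with at most $M$ deadlines and spread at most $L$, the parameter $\ell$ in \eqref{eq:par} is at most $9z$. Theorem \ref{thm:level} gives the lower bound with $c=1/(16\cdot9\cdot150^2)$.

The menu of Theorem \ref{thm:hard} has $K\le M$ deadlines and spread $2^{K-1}\le L$. For $K\ge16$, take $D=\lfloor\frac12\log_2K\rfloor$. Since $(1-1/D)^{D-1}\ge1/e$,
\[
\rho(M,L)-\Big(1-\frac1e\Big)\le\frac1{eD}+\frac3{\sqrt K}\le\frac6z .
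\]
The last step uses $z\le3.5D$ and $z\le1.25\sqrt K$. For $K<16$, the bound $6/z$ follows from $\rho\le1$. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:over}}

\emph{Sufficiency.} Divide $M\bs$ into $M$ copies of $\bs$, one for each deadline. The clairvoyant can serve the classes with any one deadline from their copy. So it is enough to match the clairvoyant causally when there is a single deadline. This is the result of \cite{Nay}. We include a short proof for real quantities.

Let $z_{i,t}=q_i-Y_{i,t}$. In period $t$, set
\[
z_{i,t}=\min\{z_{i,t-1},\ \max\{w_t,\ z_{i,t-1}-1\}\},
\]
where $w_t\ge0$ is the smallest value that the supply permits. For $w\ge0$, define $\phi_t(w)=\sum_ix_i(z_{i,t}-w)^+$. The corresponding function for any feasible allocation satisfies
\[
\phi_t(w)\ge\max\{\phi_{t-1}(w+1),\ \phi_{t-1}(w)-s_t\}.
\]
Our rule attains the first term when $w\ge w_t$. When $w<w_t$, it uses all of $s_t$ and attains the second term. By induction, it minimizes $\phi_t(w)$ for every $w$ and every $t$ up to the deadline. Taking $w=0$ proves the claim.

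\emph{Necessity.} For $i=1,\dots,M$, let $x_i=1$, $q_i=i$, and $d_i=2i+1$. Call the periods $2i$ and $2i+1$ window $i$. We define $M$ supply paths, all with $s_1=1$. Each later period has supply either $0$ or $M$, and we call it \emph{full} in the latter case. On path $j$, window $j$ has no full period, window $j+1$ (if it exists) has two, and every other window has one.

On path $j$, each class $i\ne j$ sees $i$ full periods by its deadline, and class $j$ sees $j-1$. The clairvoyant meets all demand by giving the unit of period 1 to class $j$. However much the supply is scaled up, class $j$ can receive at most $j-1$ units of renewable energy after period 1. So avoiding firm energy on path $j$ requires $y_{j,1}=1$. A causal policy cannot distinguish the paths in period 1. It needs $y_{j,1}=1$ for all $j$, and hence $\beta\ge M$. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm:ic}}

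Write $G=G^{\sigma^\circ}$ and $T_u=\{t:\lambda_t\ge u\}$. For every contract, including one of zero mass,
\begin{equation}\label{eq:Y}
Y_{i,t}(u)=\min\big\{q_i,\ |T_u\cap[1,\min\{t,d_i\}]|\big\}.
\end{equation}
The energy needed in period $t$ at threshold $\lambda$ is
\[
\Lambda_t(\lambda)=\sum_{i:\,d_i\ge t}x_i\int_0^\lambda\min\{1,q_i-Y_{i,t-1}(u)\}\,du .
\]
It is continuous in $\lambda$, in $\bx$, and in the earlier thresholds. It is nondecreasing in $\lambda$ and nonincreasing in the earlier thresholds. The policy uses $\min\{s_t,\Lambda_t(1)\}$ in period $t$.

\medskip
\emph{Part (a).} Let $S(u)=\int_0^u\sum_ix_iY_{i,N}(u')\,du'$. In a period outside $T_u$, the threshold is below $u$, so all supply goes to tickets below $u$. Applying \eqref{eq:cut} to $T_u$ and using \eqref{eq:Y} gives
\[
G^*\le S(u)+S'(u)
\]
for almost every $u\in[0,1]$. Multiply by $e^u$ and integrate to obtain $(e-1)G^*\le eS(1)=eG$.

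\medskip
\emph{Part (b).} Fix $\bx$. We proceed in three steps.

First, increase $s_t$ by $\eta>0$. By induction over periods, no threshold falls, so $G$ does not fall. The energy used in period $t$ rises by at most $\eta$. The energy used in a later period $\tau$ does not rise, because $\Lambda_\tau(1)$ does not. Thus $G(\bx,\cdot)$ is nondecreasing and $1$-Lipschitz in each coordinate. By Rademacher's theorem and Assumption \ref{a:dist}, it is almost surely differentiable at $\bs$, and
\[
\mu_t:=1-\partial G(\bx,\bs)/\partial s_t\in[0,1].
\]

Second, let $\lambda^\varepsilon_t$ be the thresholds under demand $\bx+\varepsilon\mathbf e_i$. Let $\by^\varepsilon\in\mathbb R^N$ be the resulting allocation to contract $i$, averaged over tickets. We claim that
\begin{equation}\label{eq:id}
G(\bx+\varepsilon\mathbf e_i,\bs)=G(\bx,\bs-\varepsilon\by^\varepsilon)+\varepsilon\sum_ty^\varepsilon_t .
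\end{equation}
It suffices to show that almost every member of the population $\bx$ is treated identically in the two systems. Suppose that this holds before period $t$, so that this population has the same function $\Lambda_t$ in both. If $\lambda_t^\varepsilon=1$, then $\Lambda_t(1)\le s_t-\varepsilon y_t^\varepsilon$, and both thresholds equal one. Otherwise $\Lambda_t(\lambda^\varepsilon_t)=s_t-\varepsilon y^\varepsilon_t$. Then $\Lambda_t$ is constant between the two thresholds, and the allocations again agree. This proves \eqref{eq:id}.

Third, we show that $\by^\varepsilon\to\by^0$ almost surely. Given $s_1,\dots,s_{t-1}$, there are only countably many values that $\Lambda_t$ takes on an interval of positive length. By Assumption \ref{a:dist} and Fubini's theorem, almost surely no $s_t$ is such a value. In that case $\Lambda_t(\lambda)<s_t$ for $\lambda<\lambda_t$, and $\Lambda_t(\lambda)>s_t$ for $\lambda_t<\lambda\le1$. The continuity of $\Lambda_t$ in its parameters now gives $\lambda_t^\varepsilon\to\lambda_t$, by induction on $t$. Hence $\by^\varepsilon\to\by^0$.

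By \eqref{eq:id}, the difference quotient of $G$ in $x_i$ lies in $[0,q_i]$ and converges almost surely to $\sum_t\mu_ty^0_t$. Dominated convergence yields
\begin{equation}\label{eq:zeta}
\zeta_i(\bx)=c_0\Big(q_i-\E\sum_t\mu_t\,y_{i,t}(u)\Big),
\end{equation}
where the expectation is over $\bs$ and $u$. The weights $\mu_t$ do not depend on $i$. It follows that $0\le\zeta_i\le c_0q_i$. By \eqref{eq:Y}, extending the deadline at a fixed quantity lowers no $y_{i,t}(u)$, so it does not raise the price.

\medskip
\emph{Part (c).} Consider a consumer of type $(d,R,q)$ and any contract $(d',q')$. Fix $\bs$ and her ticket $u$. Let $y_t$ and $y_t'$ be her renewable allocations under $(d,q)$ and $(d',q')$. Let $w\le q'$ be the total energy that she receives by period $d$ under $(d',q')$. We claim that
\begin{equation}\label{eq:key}
\sum_t(y_t'-y_t)^+\le q'-\min\{q,w\}.
\end{equation}

Suppose first that $\sum_ty_t=q$. For every $k$, in the $k$th period of $T_u$ we then have
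\begin{align*}
y_t&=\min\{1,(q-k+1)^+\},\\
y'_t&\le\min\{1,(q'-k+1)^+\}.
\end{align*}
Both allocations vanish outside $T_u$. So the left side of \eqref{eq:key} is at most $(q'-q)^+$, which is at most the right side.

Suppose instead that $\sum_ty_t<q$. Then $y_t=1$ in every period of $T_u$ up to $d$, so $y_t'\le y_t$ for all $t\le d$. The left side of \eqref{eq:key} is at most $\sum_{t>d}y'_t\le q'-w$. This proves the claim.

Let $\zeta$ and $\zeta'$ be the two prices. Since $0\le\mu_t\le1$, equations \eqref{eq:zeta} and \eqref{eq:key} give
\begin{align*}
\zeta-\zeta'&=c_0\Big(q-q'+\E\sum_t\mu_t(y'_t-y_t)\Big)\\
&\le c_0\,\E(q-w)^+ .
\end{align*}
By Assumption \ref{a:util}, the deviation lowers her expected utility by at least $R\,\E(q-w)^+\ge c_0\,\E(q-w)^+$. It is therefore not profitable. Her truthful payoff is $Rq-\zeta\ge(R-c_0)q\ge0$. $\hfill\blacksquare$

\end{document}
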